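# Rating Credibility in Credence Goods Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-by-two credence goods model of Hu and Lei (2023a), monitoring the expert guarantees the client nothing, whether it is secret or public. We show that this conclusion fails between the two extremes, and we measure by how much. A regulator publishes a noisy rating of the expert's credibility after prices and the experiment are fixed, and play follows an expert-preferred equilibrium. In every market and at every interior monitoring intensity, three ratings guarantee the client a positive value. We derive an upper bound on her guarantee. The bound is exact at every prior if experiments have two outcomes and the regulator also chooses the intensity. For any finite message space and any fixed intensity, it is asymptotically exact as the serious problem becomes rare. Across markets and policies, the supremum of the share of first-best surplus that she can be guaranteed lies between 58.28% and 58.5%.

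**Keywords:** Credence Goods, Credibility, Ratings, Persuasion, Limited Commitment

**JEL Code:** D82, D83, L12

## 1 Introduction

A patient or a car owner usually learns what she needs from the person who will sell it to her. Regulators respond by auditing these experts, and they must then decide what to tell the public. They can keep audits secret, announce all of them, or announce some of them.

Hu and Lei (2023a) analyze the first two options. Their expert posts prices and chooses a diagnostic experiment, and he can falsify its result unless he is monitored. Under secret monitoring, the client gets nothing whenever credibility helps the expert, and she gets nothing in some equilibrium otherwise. Under public monitoring, she gets nothing in every equilibrium. These findings count against monitoring as a way to protect clients.

This paper asks how far that conclusion extends. We keep their market, timing and solution concept, and add a public *rating*: a noisy signal of whether the expert is monitored, realized after he has chosen prices and the experiment. We evaluate a rating policy by the client's *guarantee*, her lowest value across the expert-preferred equilibria.

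We find that ratings give the client a positive guarantee in every market and at every interior monitoring intensity. To sell the serious treatment under a mediocre rating, the expert needs an informative experiment. Under a good rating the same experiment is more convincing than his price requires, and the client keeps the difference.

The expert can resist in two ways. He can give up on the worse ratings, or he can blunt the experiment and cut the price. Together these responses determine a ceiling on the guarantee. We construct policies that approach the ceiling in two settings:

- at every prior, when experiments have two outcomes and the regulator also chooses the monitoring intensity;
- for any finite message space and any fixed intensity, as the serious problem becomes rare.

In the second setting, the best guarantee is asymptotically proportional to the intensity, so more monitoring helps the client. In suitable markets, she can be guaranteed more than 58% of the first-best surplus at an intensity where both secret and public monitoring leave her nothing. No policy in any market guarantees her 58.5%.

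### 1.1 Literature

The study of credence goods goes back to Darby and Karni (1973), and Dulleck and Kerschbamer (2006) survey it. The closest work is Hu and Lei (2023a), whose two monitoring regimes are the uninformative and the fully informative rating policies. Hu and Lei (2023b) treat the case without credibility.

The communication protocol is that of Lipnowski, Ravid and Shishkin (2022); see also Min (2021). It lies between persuasion (Kamenica and Gentzkow, 2011) and cheap talk (Lipnowski and Ravid, 2020). Lipnowski, Ravid and Shishkin show that a receiver can gain when the sender's credibility falls. Here the client gains from dispersion in credibility, against a sender who also sets prices.

The idea of helping a buyer by making the seller indifferent across many offers comes from Roesler and Szentes (2017) and Condorelli and Szentes (2020). Their designer shapes the distribution of the buyer's valuation, and their seller answers with a price. Our regulator discloses nothing about the client's problem, and our seller answers with both prices and an experiment. The constant $1/e$ of Condorelli and Szentes reappears as one limit of our bound. Cai, Li and Wu (2025) prove constant-share guarantees for a fully committed seller who designs prices and information. Our guarantees are for the buyer.

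## 2 Model

Client (she) has a minor problem $t_1$ or a serious problem $t_2$, the latter with probability $q\in(0,1)$. An uncured problem $t_i$ costs her $l_i$. Expert (he) sells treatment $a_1$, which cures only $t_1$, and treatment $a_2$, which cures both. Treatment $a_j$ costs him $c_j\ge0$. Client may also choose $a_0$, no treatment. Expert's payoff is the margin $p_j-c_j$ on what he sells. Client's *value* is her expected payoff in excess of that from $a_0$.

**Information.** The message space $M$ is finite, with $|M|\ge2$. A *rating policy* is a finitely supported distribution $F$ on $[0,1]$. Under rating $x$, Expert is credible with probability $x$. The mean $\chi$ of $F$ is the monitoring intensity. Ratings and credibility are independent of the problem type. The policy is commonly known, and the game runs as follows.

1. Expert posts $p\in[c_1,l_1]\times[c_2,l_2]$ with $p_2\ge p_1$, and announces an experiment $\xi:\{t_1,t_2\}\to\Delta M$.
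2. A rating $x\sim F$ is publicly drawn.
3. Expert privately learns the problem type, the result of the experiment, and whether he is credible. If credible, he reports the result. Otherwise he sends any message he likes.
4. Client chooses $a_0$, $a_1$ or $a_2$.

**Assumptions.** As in Hu and Lei (2023a), $c_2>c_1$ and $l_2-c_2>l_1-c_1>0$. Write

$$s=l_1-c_1,\qquad \lambda=\frac{c_2-c_1}{l_2-l_1}\in(0,1),\qquad \delta=\frac q\lambda,\qquad R=q(l_2-l_1).$$

The first-best surplus is $S=s+(1-\lambda)R$.

### 2.1 Solution concept

Given $(p,\xi,x)$, a *continuation equilibrium* consists of a strategy $\sigma_x:\{t_1,t_2\}\to\Delta M$ for the non-credible Expert, together with Client's beliefs and strategy. Beliefs follow Bayes's rule from $x\xi+(1-x)\sigma_x$ wherever possible. Client best responds, and $\sigma_x$ sends only messages that maximize Expert's payoff.

**Definition 1.** A *profile* specifies $p$, $\xi$ and a continuation equilibrium for each rating. An *equilibrium* is a profile that maximizes Expert's ex ante payoff. The *guarantee* $g(F)$ is Client's lowest equilibrium value.

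Profiles form a nonempty compact set on which payoffs are continuous, so equilibria exist and the lowest value is attained. We write Expert's payoff as $s+R\Gamma$ and Client's value as $RC$, and call $\Gamma$ Expert's *gain*.

## 3 Benchmarks

Let $\chi\in(0,1)$ and $\chi^*=(1-\delta)/(1-q)$. The following facts are due to Hu and Lei (2023a, Propositions 3 and 4, Sections 5.1 and 6.2). Our proofs do not use them.

*Secret monitoring* is the point mass at $\chi$. If $\chi>\chi^*$, Client's value is zero in every equilibrium. Otherwise $\Gamma=0$, and her equilibrium values fill the interval $[0,S-s]$.

*Public monitoring* is the policy supported on $\{0,1\}$. Client's value is zero in every equilibrium.

Both policies therefore have guarantee zero.

## 4 Noisy ratings

### 4.1 Expert's prices and disclosure

Let $\bar v=\min\{1,1/\delta\}$. Call $p_2$ *regular* if

$$p_2=l_1+\frac{c_2-c_1}{v}\quad\text{for some }v\in[\lambda,\bar v),$$

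and put $u=\delta v\in[q,1)$. At this price, Client weakly prefers $a_2$ to $a_0$ exactly when her posterior on $t_2$ is at least $q/u$. Expert's margin on $a_2$ is $s+R(1-v)/u$.

For a map $\tau:\{t_1,t_2\}\to\Delta M$, define the *balance* of message $m$ as

$$b_\tau(m)=(u-q)\,\tau(m\mid t_2)-(1-q)\,\tau(m\mid t_1)=u\,\tau(m\mid t_2)-\Pr\nolimits_\tau(m).$$

Balances sum to $u-1<0$. Under rating $x$, the total balance is $B_x=xb_\xi+(1-x)b_{\sigma_x}$. Buying $a_2$ after $m$ contributes $RB_x(m)/u$ to Client's value at that rating. Set

$$\beta=\sum_m b_\xi(m)^+\in[0,u-q],\qquad z_x=\sum_m B_x(m)^+,\qquad \zeta(x)=x\beta-(1-x)(1-u).$$

It is convenient to index ratings by

$$w(x)=\frac{1-x(1-q)}{\delta}.$$

This index decreases in $x$, with $w(1)=\lambda$ and $w(\chi^*)=1$. The function $\zeta$ vanishes at $k=(1-u)/(1-u+\beta)$. Call $y=w(k)$ the *cutoff* of the experiment. As $\beta$ runs over $[0,u-q]$, the cutoff runs over $[\lambda,v]$, and substitution gives

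$$\frac{\zeta(x)}u=\frac{1-\delta v}{1-\delta y}\cdot\frac{y-w(x)}{v}.\tag{1}$$

Let $G(y)=F(\{x:w(x)\le y\})$ and $J(y)=\int_\lambda^yG=\sum_xF(x)(y-w(x))^+$. On $D=\{(y,v):\lambda\le y\le v<\bar v\}$, define

$$\Pi(y,v)=(1-v)\left[G(y)-\frac{1-\delta v}{1-\delta y}\cdot\frac{J(y)}v\right].\tag{2}$$

Call an experiment *one-sided* if some message $m^+$ has $\xi(m^+\mid t_2)=1$ and $b_\xi(m^+)\ge0$. Hu and Lei (2023a, Proposition 2) use such experiments for a single credibility level.

**Lemma 1.** *Let $p_1=l_1$, let $p_2$ be regular, and let $\xi$ be one-sided. At rating $x$ there is a continuation equilibrium with gain $(1-v)(1-\zeta(x)/u)$ if $\zeta(x)\ge0$, and one with gain zero otherwise. Consequently, every equilibrium has $\Gamma\ge0$ and $\Gamma\ge\Pi(y,v)$ for all $(y,v)\in D$. If $\Gamma=0$, then $g(F)=0$.*

*Proof.* See Appendix A.1.

With three or more messages, Expert can sometimes do better than $\Pi$, because he can falsify results differently under different ratings. The next lemma covers all such strategies.

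**Lemma 2.** *Consider an equilibrium with $\Gamma>0$. Either $\delta>1$, $\Gamma=1-1/\delta$ and $C=0$, or the following hold. The price $p_1$ equals $l_1$, the price $p_2$ is regular, and there is a set of* active *ratings, of probability $N$, such that:*

*(i) at active ratings, $w(x)\le y$ and $z_x\le\zeta(x)$, with $z_x=\zeta(x)$ if $|M|=2$; at all other ratings, $z_x=0$;*

*(ii) $C=\sum_xF(x)z_x/u$ and $\Gamma=(1-v)(N-C)$;*

*(iii) $\displaystyle \frac{C}{N-C}\le\frac{v(1-\delta v)}{1-v}$.*

*Proof.* See Appendix A.2.

Part (iii) says that Expert does not profit from blunting the experiment and cutting the price.

### 4.2 A positive guarantee

**Proposition 1.** *In every market, for every $M$ and every $\chi\in(0,1)$, some policy with mean $\chi$ and at most three ratings has $g(F)>0$.*

*Proof.* See Appendix A.3.

For example, let $(l_1,c_1,l_2,c_2)=(2,1,102,21)$ and $q=0.1$, so that $S=9$ and $\chi^*=5/9$. At $\chi=17/18$, both benchmarks leave Client nothing. Suppose the regulator instead announces $9/17$ of its audits. The ratings are then $1$ and $8/9$, with equal probability. In every equilibrium, Expert charges $p_2=52$ and earns $5.5$, and Client obtains $2.5$. Appendix A.3 verifies this.

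## 5 Welfare analysis

### 5.1 A ceiling on Client's guarantee

Let $h$ solve $h(\lambda)=0$ and $h'(y)=H(y,h(y))$ on $[\lambda,\bar v)$, where

$$H(y,z)=\inf_{v\in[y,\bar v)}\left\{\frac1{1-v}+\frac{1-\delta v}{1-\delta y}\cdot\frac zv\right\}.\tag{3}$$

The function $H$ is continuous, and it is nondecreasing and $(1/\lambda)$-Lipschitz in $z$. Hence $h$ exists and is unique. Define

$$\Phi(v)=\min\left\{\frac{(1-v)h(v)}v,\ \frac{v(1-\delta v)}{1-v}\right\},\qquad \kappa(\lambda,\delta)=\sup_{v\in[\lambda,\bar v)}\frac{\Phi(v)}{1+\Phi(v)}.$$

These definitions, and (2), also make sense for $\delta=0$ and $\bar v=1$. Write $\kappa(\lambda)=\kappa(\lambda,0)$.

**Proposition 2.** *For every market, every $M$ and every policy $F$ with mean $\chi$,*

$$g(F)\le\kappa(\lambda,\delta)\,R\,\min\{1,\chi/\chi^*\},$$

*where the minimum is read as $1$ if $\chi^*\le0$. If $\Gamma>0$, the same bound holds for Client's value in every equilibrium. Moreover, $\kappa(\lambda,\delta)\le\kappa(\lambda)$.*

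*Proof.* See Appendix A.4.

### 5.2 Approaching the ceiling

The ceiling cannot be lowered in the following cases.

**Proposition 3.**

*(i) If $|M|=2$, then $\sup_Fg(F)=\kappa(\lambda,\delta)R$ in every market.*

*(ii) Fix $\lambda$, $\chi\in(0,1)$ and $\varepsilon>0$. There is $\bar q>0$ with the following property. In every market with this $\lambda$ and with $q<\bar q$, and for every $M$, some policy with mean $\chi$ guarantees at least $(\chi\kappa(\lambda)-\varepsilon)R$, and some policy with mean in $(\chi^*,1)$ guarantees at least $(\kappa(\lambda)-\varepsilon)R$.*

*Proof.* See Appendix A.5.

Since $\chi^*\to1$ as $q\to0$, Propositions 2 and 3 give, for every $M$ and fixed $\lambda$ and $\chi$,

$$\lim_{q\to0}\ \sup_{F\text{ with mean }\chi}\frac{g(F)}{R}=\chi\,\kappa(\lambda).$$

The policies in the proof spread the ratings so that Expert barely prefers keeping a given set of them active to giving up on the worse ones.

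### 5.3 Client's share of the surplus

The function $\kappa(\lambda)$ can be computed explicitly. Let

$$\omega(y)=\frac y{1-y},\qquad \varphi(y)=\omega(y)e^{-\omega(y)-\omega(y)^2},\qquad \psi(y)=3y+2\ln(1-y).$$

Both $\varphi$ and $\psi$ increase up to $1/3$ and decrease afterwards. Define $\lambda_0\approx0.191$ by $\omega(\lambda_0)=\varphi(1/3)=e^{-3/4}/2$.

- If $\lambda\ge\lambda_0$, set $d=\omega(\lambda)$.
- If $\lambda<\lambda_0$, let $y_1\in(\lambda,1/3)$ solve $\varphi(y_1)=\omega(\lambda)$, let $y_2>1/3$ solve $\psi(y_2)=\psi(y_1)$, and set $d=\varphi(y_2)$.

**Proposition 4.** *If $\lambda<\lambda_0$ and $y_2\ge1/2$, then $\kappa(\lambda)=y_2$. Otherwise $\kappa(\lambda)=1-v^*$, where $v^*\ln(\omega(v^*)/d)=1$. For every $\lambda\in(0,1)$,*

$$\frac1e<\frac{\kappa(\lambda)}{1-\lambda}<0.585.$$

*This ratio tends to $1/e$ as $\lambda\to1$. As $\lambda\to0$, it tends to $\kappa_0=0.5828\ldots$, the positive root of $1-\kappa=e^{-3\kappa/2}$.*

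*Proof.* See Appendix A.6.

**Corollary 1.** *Fix any $M$. Every policy in every market has $g(F)<0.585\,(S-s)$. For every $\varepsilon>0$, some market and some policy with mean in $(\chi^*,1)$ have $g(F)>(\kappa_0-\varepsilon)S$.*

*Proof.* Since $S-s=(1-\lambda)R$, the first claim follows from Propositions 2 and 4. For the second, choose $\lambda$ small and then $q$ small. The threshold $\bar q$ in Proposition 3(ii) does not depend on $s$, so we can finally choose $s/R$ small. ∎

## 6 Discussions

### 6.1 Timing

Client's rent relies on the timing in Hu and Lei (2023a), under which the experiment is chosen together with the prices. If Expert could redesign the experiment after seeing the rating, he could choose the cutoff $y=w(x)$ whenever $w(x)\le v$. By (1), this would make $\zeta(x)=0$ and leave Client no rent. Ratings work because one experiment must serve all of them.

### 6.2 Fixed priors

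Propositions 1 and 2 hold at every prior and for every $M$. We have not determined the exact best guarantee at a fixed prior when $|M|\ge3$, or when the prior and the intensity are both fixed. In those cases, the bound is shown to be sharp only as $q\to0$.

## A Appendix

### A.1 Proof of Lemma 1

At $p_1=l_1$, treatment $a_1$ gives Client zero surplus if she is sure of $t_1$, and negative surplus otherwise. For a one-sided experiment, $\beta=b_\xi(m^+)$. In both constructions below, Client believes $t_1$ and buys $a_1$ after every message other than $m^+$.

Suppose $\zeta(x)\ge0$. Let the non-credible Expert always send $m^+$. Then $B_x(m^+)=\zeta(x)$, so Client is willing to buy $a_2$ after $m^+$. This message has probability $u-\zeta(x)$, which gives the stated gain.

Suppose $\zeta(x)<0$. Let the non-credible Expert send $m^+$ surely under $t_2$, and with probability $r$ under $t_1$. The balance $B_x(m^+)$ is nonnegative at $r=0$ and equals $\zeta(x)$ at $r=1$. Choose $r$ to make it zero. After $m^+$, let Client buy $a_2$ with probability $s/(p_2-c_2)$ and nothing otherwise. Every message then pays Expert $s$.

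Every $\beta\in[0,u-q]$ arises from a one-sided experiment: take $\xi(m^+\mid t_1)=(u-q-\beta)/(1-q)$. Averaging over ratings and using (1) yields a profile with gain $\Pi(y,v)\ge0$ for each $(y,v)\in D$.

Finally, the profile with $y=v=\lambda$ has prices $(l_1,l_2)$ and gives Client zero. If the maximal gain is zero, this profile is an equilibrium. ∎

### A.2 Proof of Lemma 2

Since $\Gamma>0$, we have $p_2-c_2>s$. Hence $v=(c_2-c_1)/(p_2-l_1)$ lies in $[\lambda,1)$.

Suppose $\delta v\ge1$. Then $\delta>1$ and $\Gamma\le(1-v)/(\delta v)\le1-1/\delta$. Expert can attain $1-1/\delta$ by posting $(l_1,l_1+R)$ and disclosing nothing. So equality holds throughout, he always sells $a_2$ at the price $l_1+R$, and $C=0$.

Assume from now on that $p_2$ is regular. Call $x$ *active* if some on-path message pays Expert more than $s$ at that rating. Some rating is active because $\Gamma>0$. Let $N$ be the probability of the active ratings, and let $Z=\sum_{x\text{ active}}F(x)z_x/u$.

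**Claim 1.** *Active ratings satisfy the assertions in (i). Moreover, $\Gamma\le(1-v)(N-Z)$, strictly if $p_1<l_1$.*

*Proof.* Fix an active $x$ and let $M_x=\{m:B_x(m)\ge0\}$. Client does not buy $a_2$ after a message outside $M_x$, so such a message pays at most $p_1-c_1\le s$. Hence $\sigma_x$ sends only messages in $M_x$, and

$$0\le z_x=x\sum_{m\in M_x}b_\xi(m)-(1-x)(1-u)\le\zeta(x).\tag{4}$$

By (1), $w(x)\le y$. Inequality (4) also shows that $x>0$ and that some message in $M_x$ has $b_\xi(m)\ge0$.

The set $M_x$ is a nonempty proper subset of $M$, because total balances have a negative sum. If $|M|=2$, it is therefore a single message $m$. That message has $b_\xi(m)\ge0$ and the other has negative balance, so $b_\xi(m)=\beta$ and $z_x=\zeta(x)$.

Summing total balances over $M_x$ gives $\Pr(M_x)=u\Pr(M_x\mid t_2)-z_x\le u-z_x<1$. The gain at $x$ is thus at most $(1-v)(1-z_x/u)$, and strictly less if $p_1<l_1$. The gain at an inactive rating is at most zero. ∎

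**Claim 2.** *For every $v'\in[v,\bar v)$, some profile has gain at least*

$$(1-v')\left[N-Z\,\frac{1/v'-\delta}{1/v-\delta}\right].\tag{5}$$

*Proof.* First take $v'=v$. Let $M^+=\{m:b_\xi(m)\ge0\}$, which is nonempty by the previous proof, and fix $m^+\in M^+$. Define $\xi'$ as follows.

- Under $t_2$, it sends $m^+$.
- Under $t_1$, it sends each $m\notin M^+$ with probability $-b_\xi(m)/(1-q)$, and $m^+$ otherwise.

This is feasible because the negative balances total $\beta+1-u\le1-q$ in absolute value. The new experiment is one-sided. It has balance $\beta$ at $m^+$, and the old balances outside $M^+$.

At an active $x$, obtain $\sigma'_x$ from $\sigma_x$ by replacing every message in $M^+$ with $m^+$. Each $m\in M^+$ had $B_x(m)\ge0$: either $\sigma_x$ sent it, or $B_x(m)=xb_\xi(m)$. The new total balance of $m^+$ is the sum of these numbers, and total balances outside $M^+$ do not change. Therefore:

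(a) $z_x$ is unchanged;

(b) $\sigma'_x$ sends only on-path messages with nonnegative total balance (if $x=1$, it sends only $m^+$);

(c) a message with negative total balance is sent only under $t_1$.

Set $p_1=l_1$. Let Client buy $a_2$ after on-path messages with nonnegative total balance. After all other messages, let her believe $t_1$ and buy $a_1$. By (b) and (c), this is a continuation equilibrium, and it sells $a_2$ with probability $u-z_x$. At inactive ratings, Lemma 1 supplies a continuation equilibrium with nonnegative gain. This proves (5) for $v'=v$.

For $v'>v$, let $u'=\delta v'$, and define $\eta\in(0,1)$ by $1-u'=(1-\eta)(1-u)$. For $\tau=\xi'$ and for each $\tau=\sigma'_x$, replace $\tau(\cdot\mid t_1)$ with $(1-\eta)\tau(\cdot\mid t_1)+\eta\tau(\cdot\mid t_2)$. Since $u'-q=(1-\eta)(u-q)+\eta(1-q)$, every new balance, computed at $u'$, is $1-\eta$ times the old one.

The experiment therefore stays one-sided, (b) and (c) still hold, and $z_x$ becomes $(1-\eta)z_x$. The same construction gives (5), because $(1-\eta)u/u'=(1/v'-\delta)/(1/v-\delta)$. ∎

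An equilibrium maximizes Expert's payoff. Claim 1 and the case $v'=v$ of Claim 2 therefore imply that $p_1=l_1$ and $\Gamma=(1-v)(N-Z)$.

A message with $B_x(m)>0$ now induces $a_2$ surely, so inactive ratings have $z_x=0$. Client's value at each rating is $Rz_x/u$, so $C=Z$. This proves (i) and (ii).

Finally, (5) is maximized at $v'=v$, so its right derivative there is nonpositive:

$$-(N-C)+\frac{(1-v)\,C}{v(1-\delta v)}\le0.$$

Since $N-C=\Gamma/(1-v)>0$, this is (iii). ∎

### A.3 Proof of Proposition 1

Put mass $\alpha$ on the rating $1$, mass $(\chi-\alpha)/k$ on a rating $k\in(0,1)$, and the rest on $0$. If $\delta\ge1$, take $k=(\chi-\alpha)/(1-\alpha)$. If $\delta<1$, fix any $k\in(\max\{\chi,\chi^*\},1)$. For small $\alpha>0$, this is a policy with mean $\chi$, and $w(k)<\bar v$.

As $\alpha\to0$, the gain $\Pi(w(k),w(k))$ tends to $1-w(\chi)$ in the first case and to $(1-w(k))\chi/k$ in the second. Each limit exceeds $\max\{0,1-1/\delta\}$. Hence, for small $\alpha$, every equilibrium has $\Gamma>\max\{\alpha,1-1/\delta\}$, and Lemma 2(i)–(iii) apply.

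Since $N\ge\Gamma>\alpha$, some rating $x<1$ is active. Then $\zeta(x)\ge0$ forces $\beta>0$. At the rating $1$ we have $z_1=\beta$, so $C\ge\alpha\beta/u>0$. The lowest equilibrium value is attained, so $g(F)>0$. ∎

*The example.* Here $\lambda=0.2$, $\delta=0.5$ and $R=10$, and the two ratings have indices $0.2$ and $0.4$. Lemma 1 gives $\Gamma\ge\Pi(0.4,0.4)=0.45$. A single active rating would give $\Gamma\le0.4$, so both are active.

It follows that $v\ge0.4$ and $\beta\ge(1-u)/8$. Thus $C\ge\beta/(2u)\ge(2/v-1)/16$, and

$$\Gamma\le(1-v)\left(\frac{17}{16}-\frac1{8v}\right).$$

The right side equals $0.45$ at $v=0.4$ and strictly decreases afterwards. So $v=0.4$, $\Gamma=0.45$ and $C=0.25$.

### A.4 Proof of Proposition 2

We use the following comparison principle. If $f$ is locally Lipschitz, $f(\lambda)\le0$ and $f'\le H(y,f)$ almost everywhere, then $f\le h$. Indeed, $(f-h)'\le(f-h)^+/\lambda$ almost everywhere, and Gronwall's inequality applies.

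If $\Gamma=0$, then $g(F)=0$ by Lemma 1. So let $\Gamma>0$. The first alternative in Lemma 2 has $C=0$, so assume the second.

For each $y'\in[\lambda,\bar v)$, Lemma 1 gives $\Pi(y',v')\le\Gamma$ for all $v'\in[y',\bar v)$. By (2) and (3), this means

$$G(y')\le\Gamma\,H\big(y',J(y')/\Gamma\big).$$

Since $J'=G$ almost everywhere, comparison yields $J\le\Gamma h$. By Lemma 2(i)–(ii), equation (1) and $y\le v$,

$$C\le\frac{J(v)}v\le\frac{\Gamma h(v)}v=(N-C)\,\frac{(1-v)h(v)}v.$$

Together with Lemma 2(iii), this gives $C/(N-C)\le\Phi(v)$. Hence $C\le\kappa(\lambda,\delta)N$. Active ratings have $w(x)<1$, that is, $x>\chi^*$. So $N\le\chi/\chi^*$ whenever $\chi^*>0$.

It remains to compare $\delta>0$ with $\delta=0$. Fix $z\ge0$. For $v\in[y,\bar v)$, the expression in (3) is at most its value at $\delta=0$. If $\bar v<1$, the expression tends to $1/(1-\bar v)$ as $v\uparrow\bar v$, and its counterpart at $\delta=0$ is at least this number on $[\bar v,1)$. So $H$ is at most its counterpart at $\delta=0$. By comparison the same holds for $h$, and hence for $\Phi$ and $\kappa$. ∎

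### A.5 Proof of Proposition 3

We first construct a distribution of the index $w$. The claim allows $\delta=0$, in which case $\max\{0,1-1/\delta\}$ is read as $0$.

**Claim 3.** *For every $\gamma_0\in(0,\kappa(\lambda,\delta))$, there are $v_0\in(\lambda,\bar v)$ and a finitely supported distribution function $G$ on $[\lambda,v_0]$ such that:*

- *$J(v_0)/v_0>\gamma_0$;*
- *$(v_0,v_0)$ is the unique maximizer of $\Pi$ on $D$;*
- *$\Pi(v_0,v_0)>\max\{0,1-1/\delta\}$.*

*Proof.* Choose $\gamma\in(\gamma_0,1)$ and $v_0$ with $\gamma/(1-\gamma)<\Phi(v_0)$. Put

$$\pi=(1-v_0)(1-\gamma),\qquad \pi'=\frac{\gamma v_0}{h(v_0)}.$$

The first term in $\Phi$ gives $\pi'<\pi$. The derivative $h'$ is positive and nondecreasing, since $h(y)/(1-\delta y)$ increases and the range of the infimum in (3) shrinks. Also,

$$\pi'h'(v_0)\le\frac{\pi'}{1-v_0}+\gamma<1.$$

So the function $G^\circ$ that equals $\pi'h'$ on $[\lambda,v_0)$ and $1$ from $v_0$ onward is a distribution function. Its integral is $J^\circ=\pi'h$ on $[\lambda,v_0]$. By (3), it satisfies $\Pi(y,v)\le\pi'$ whenever $y<v_0$.

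Obtain $G$ by rounding up to a finite grid in $[\lambda,v_0]$ that contains both endpoints and has mesh $\eta$. Then $G\le G^\circ$ and $J^\circ-\eta\le J\le J^\circ$. For small $\eta$,

$$\Pi(y,v)\le\pi'+\eta/\lambda<\pi\quad\text{whenever }y<v_0,$$

and $\gamma':=J(v_0)/v_0$ lies in $(\gamma_0,\gamma]$.

For $y\ge v_0$, we have $G(y)=1$, and $J(y)/(1-\delta y)$ strictly increases. Set $K=\gamma'v_0/(1-\delta v_0)$. Then

$$\Pi(y,v)\le f(v):=(1-v)\big[1-K(1/v-\delta)\big],$$

with equality only if $y=v_0$. The function $f$ is concave, and $f(v_0)=(1-v_0)(1-\gamma')\ge\pi$. By the second term in $\Phi$,

$$f'(v_0)=-(1-\gamma')+\frac{(1-v_0)\gamma'}{v_0(1-\delta v_0)}<0.$$

So $f$ strictly decreases on $[v_0,\bar v]$. Finally, $f(\bar v)=\max\{0,1-1/\delta\}$. ∎

*Part (i).* Take $G$ from Claim 3, and assign to each index $w$ the rating $x=(1-\delta w)/(1-q)\in(0,1]$. Every equilibrium has $\Gamma\ge\Pi(v_0,v_0)$, so Lemma 2(i)–(iii) apply.

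Since $|M|=2$, an active rating contributes $F(x)(1-v)(1-\zeta(x)/u)$ to $\Gamma$. This quantity is positive at every rating with $w(x)\le y$, because $\zeta(x)\le\beta<u$. Hence $\Gamma\le\Pi(y,v)$, with equality only if all these ratings are active.

It follows that $y=v=v_0$, that every rating is active, and that $C=J(v_0)/v_0>\gamma_0$. Letting $\gamma_0\uparrow\kappa(\lambda,\delta)$ and using Proposition 2 proves (i).

*Part (ii).* Apply Claim 3 with $\delta=0$ and any $\gamma_0\in(0,\kappa(\lambda))$. Denote the resulting objects by $v_0$, $G_0$, $J_0$ and $\Pi_0$. They depend only on $\lambda$ and $\gamma_0$.

Now consider a market with $q<\lambda$, so that $0<\delta<1$. For $\mu\in(0,1]$, let $F$ draw $w\sim G_0$ and issue the rating $(1-\delta w)/(1-q)$ with probability $\mu$, and issue the rating $0$ otherwise. The rating $0$ has index $1/\delta>1$, so it is never active. Lemma 1 gives

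$$\Gamma\ge\mu\,\Pi_0(v_0,v_0)>0,\tag{6}$$

so Lemma 2(i)–(iii) apply in every equilibrium.

Consider any rating with $w(x)\le y$. Summing $B_x$ over the messages with $b_\xi(m)\ge0$ gives

$$z_x\ge x\beta-(1-x)(1-q)=\zeta(x)-(1-x)(u-q).$$

Here $x\ge(1-u)/(1-q)\ge1-\delta$. Also $(1-\delta v)/(1-\delta y)\ge1-\delta$ and $(y-w(x))/v\le1$. By (1),

$$\frac{z_x}u\ge\frac{y-w(x)}v-2\delta.$$

Lemma 2 now yields

$$\Gamma\le\mu\big(\Pi_0(y,v)+2\delta\big),\qquad C\ge\mu\left(\frac{J_0(y)}v-2\delta\right).\tag{7}$$

Extended by zero to $v=1$, the function $\Pi_0$ is upper semicontinuous on the compact triangle $\lambda\le y\le v\le1$. Its unique maximizer is $(v_0,v_0)$. By (6) and (7), $(y,v)\to(v_0,v_0)$ as $q\to0$, uniformly over equilibria, over $M$ and $\mu$, and over the remaining parameters of the market. Since $J_0$ is continuous, (7) gives $g(F)\ge\mu\gamma_0R$ for all sufficiently small $q$.

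Let $\bar x$ be the mean of the positive ratings. Their indices lie in $[\lambda,1)$ and are not all equal to $\lambda$, so $\chi^*<\bar x<1$. In particular, $\bar x\to1$ as $q\to0$. Taking $\mu=1$ gives the second policy in (ii). For small $q$, taking $\mu=\chi/\bar x\in[\chi,1]$ gives the first. It suffices to choose $\gamma_0>\kappa(\lambda)-\varepsilon$. ∎

### A.6 Proof of Proposition 4

Let $\delta=0$. For $z>0$, the convex function $v\mapsto1/(1-v)+z/v$ is minimized where $\omega(v)=\sqrt z$, with value $(1+\sqrt z)^2$. So $h$ solves

$$h'=\begin{cases}\dfrac1{1-y}+\dfrac hy&\text{if }h\le\omega^2,\\[2mm](1+\sqrt h)^2&\text{if }h\ge\omega^2,\end{cases}$$

and $\Phi=\min\{h/\omega,\omega\}$.

*The solution.* For any constant $a>0$, the function $y\ln(\omega(y)/a)$ solves the first equation. It is at most $\omega(y)^2$ exactly when $\varphi(y)\le a$. If $\lambda\ge\lambda_0$, it follows that $h(y)=y\ln(\omega(y)/\omega(\lambda))$ throughout.

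If $\lambda<\lambda_0$, this formula holds up to $y_1$, where $h=\omega^2$. On $[y_1,y_2]$, the solution is given parametrically by

$$y=r-\psi(r)+\psi(y_1),\qquad h=\omega(r)^2,\qquad r\in[y_1,y_2].$$

Indeed, $dy/dr=2r/(1-r)$ and $dh/dr=2r/(1-r)^3$, so $h'=(1+\sqrt h)^2$. Also $y\le r$, so $h\ge\omega(y)^2$, with equality at both endpoints. From $y_2$ onward, $h(y)=y\ln(\omega(y)/\varphi(y_2))$. This remains at most $\omega^2$ because $\varphi$ decreases there.

*The maximum.* On the middle piece, $\Phi=\omega$ increases. On the other pieces, $\Phi=h/\omega$ and $\Phi'=(1-h)/y$. When $\lambda<\lambda_0$, we have $h<1/4$ on $[\lambda,y_1]$. This leaves two cases.

- *Case 1: $\lambda<\lambda_0$ and $y_2\ge1/2$.* Then $h\ge1$ from $y_2$ onward. So $\Phi$ peaks at $y_2$ with value $\omega(y_2)$, and $\kappa(\lambda)=y_2$.
- *Case 2: otherwise.* Then $\Phi$ peaks on the last piece, at the point $v^*$ where $h(v^*)=1$. Its value there is $1/\omega(v^*)$, so $\kappa(\lambda)=1-v^*$. Moreover $v^*\ge1/2$, since $h\le\omega^2$ on that piece.

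*The upper bound in Case 1.* We have $\psi(y_1)=\psi(y_2)\le\psi(1/2)<0.114<\psi(0.14)$, so $y_1<0.14$. Applying $e^{-t}\le1/(1+t)$ to $\omega(\lambda)=\varphi(y_1)$ gives $\lambda\le y_1(1-y_1)$. The power series of $\psi$ then gives

$$\lambda\le\psi(y_1)+\frac{2y_1^3}{3(1-y_1)}<\psi(y_2)+0.003.$$

With $a=3+1/0.585$,

$$\frac{y_2}{0.585}+\psi(y_2)=ay_2+2\ln(1-y_2)\le a-2+2\ln\frac2a<0.997.$$

Combining the two displays gives $y_2/0.585+\lambda<1$, as required.

*The upper bound in Case 2.* Taking $v=y$ in (3) gives $(h/y)'\le1/(y(1-y))$. Thus $1\le v^*\ln(\omega(v^*)/\omega(\lambda))$, and

$$\frac{\kappa(\lambda)}{1-\lambda}=(1-v^*)(1+\omega(\lambda))\le1-v^*+v^*e^{-1/v^*},\tag{8}$$

with equality if $\lambda\ge\lambda_0$. The right side strictly decreases in $v^*$. It is below $0.568$ at $v^*=1/2$ and equals $1/e$ at $v^*=1$.

*The lower bound.* For $\lambda\ge\lambda_0$, it follows from equality in (8). At $\lambda_0$, we have $h(0.6)=0.6\ln(3e^{3/4})>1$, so $\kappa(\lambda_0)>0.4$. Lowering $\lambda$ raises $h$ by comparison, so $\kappa(\lambda)>0.4>1/e$ for all $\lambda<\lambda_0$.

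*The limits.* As $\lambda\to1$, we have $v^*\to1$, and (8) gives the limit $1/e$. As $\lambda\to0$, we have $y_1\to0$, so $y_2$ tends to the positive root $\kappa_0$ of $\psi$. Since $\kappa_0>1/2$, Case 1 applies for small $\lambda$, and the ratio tends to $\kappa_0$. ∎
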